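# Learning in the Gaussian-Spherical Restricted Boltzmann Machine: Thermodynamic Limit, Condensation and Learning Curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact gradient ascent of the likelihood for a Gaussian-spherical restricted Boltzmann machine (RBM) without biases. The two layers have proportional sizes, and the initial weights are Gaussian and in the paramagnetic phase. The data are arbitrary, apart from a bound on their norm and the passage to a subsequence. We prove that, on the time scale on which directions of extensive variance are learned, training has a deterministic thermodynamic limit. In this limit singular values leave the Marchenko-Pastur bulk and stick to the largest one. The limit flow is never trapped: all these directions end up in a Bose-Einstein condensate, and the likelihood tends to the best value compatible with the initial bulk. The remaining gap is bounded on both sides in terms of the covariance spectrum. For variances decaying like $\alpha^{-\theta}$, it is of exact order $t^{-(1-1/\theta)}$. When there are finitely many extensive directions, the trained machine generates along them a Bingham law on a round sphere, encoded in level spacings of the order of the inverse system size. On ellipsoidal data with distinct axes the modes emerge by decreasing variance and, for small initial weights, only the first condensation is continuous.

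## 1 Introduction

The RBM is among the simplest generative models with latent variables, yet following its training analytically is hard. The gradient contains a Gibbs average whose couplings are produced by the training itself, and the trajectory crosses phase transitions.

Statistical physics has provided a qualitative picture. Decelle, Fissore and Furtlehner [2,3] described learning as the emergence of singular values from a random bulk. The linear machine was studied in [4]. Bachtis et al. [5] related the emergence of modes to a cascade of second order transitions, using simplified models and experiments. Xu, Krzakala and Zdeborová [6] obtained rigorous asymptotics for a fixed number of hidden units and spiked data, and also discuss power-law scalings. Closest to our subject, Tulinski et al. [7] treat the fully visible spherical Boltzmann machine with finitely many dominant data directions. They derive a non-rigorous dynamical mean-field theory, and find eigenvalues that detach from the bulk and can coalesce at equilibrium.

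The Gaussian-spherical RBM was introduced by Decelle and Furtlehner [1] as a nonlinear machine with an extensive hidden layer in which these questions might be settled. They computed its response functions and integrated the learning equations numerically on ellipsoidal data. The modes emerged one after another, and ended at mutual distances of order $1/L$, where $L$ is the size of the system. The large-$L$ dynamics was left open. The difficulty is that the trajectory remains where the top singular value is degenerate. There the limiting free energy is not differentiable, so the saddle point does not determine the gradient.

In this paper we derive this dynamics and determine its outcome. We work at zero bias, with the exact gradient, bounded data and a paramagnetic Gaussian initialization.

- Training converges to an explicit deterministic flow (Theorem 1). No generative model of the data is assumed, and infinitely many directions may carry an extensive variance.
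- This flow reaches the optimum allowed by the initial bulk, for all data and all ratios of the layer sizes. Its learning curve obeys two-sided bounds, which match for power-law spectra (Theorem 2).
- The generated distribution and the $1/L$ spacings are identified along the trajectory and, for finitely many extensive directions, in the final state (Theorem 3).
- On ellipsoidal data with distinct axes we obtain the order of the transitions and, for small initial weights, their nature (Theorem 4).

The evolution of the bulk itself takes times of order at least $L$, and is not treated.

The passage to the limit follows the method of variational convergence [9]. The central estimate is a determinant inequality, used like the potentials of online learning [10]. The exponent of the learning curve is the one familiar from linear regression [8].

Section 2 defines the model and Section 3 the limit flow. Section 4 proves convergence and the learning curve. Section 5 describes the condensate, and Section 6 treats ellipsoidal data. Two longer proofs are given in the appendices.

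## 2 Model definition

### 2.1 Boltzmann measure and likelihood

There are $N_v$ visible and $N_h$ hidden units. We let $L=\sqrt{N_vN_h}\to\infty$ at fixed $\kappa=\sqrt{N_h/N_v}$. The measure is
$$p(s,\sigma)\propto e^{s^TW\sigma-|s|^2/2}\,\delta(|\sigma|^2-L).$$
Any other radius is absorbed by rescaling $W$ and time.

Put $x=s/\sqrt L$ and $y=\sigma/\sqrt L$, and let $dy$ be the uniform probability on the unit sphere. We write $\mathbb E$ for the data average and $\langle\cdot\rangle$ for the model average. The operator, Hilbert-Schmidt (HS) and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$.

Up to a constant, the log-likelihood divided by $L$ is $\ell_L=\Psi_L-F_L$, where
$$\Psi_L=\mathbb E\,\psi_L(|W^Tx|^2),\qquad \psi_L(q)=\frac1L\log\!\int\! dy\,e^{L\sqrt q\,y_1},\qquad F_L=\frac1L\log\!\int\! dy\,e^{L|Wy|^2/2}.\tag{1}$$
Both $\Psi_L$ and $F_L$ are convex in $W$.

The function $\chi_L=2\psi_L'$ is a ratio of Bessel functions. It is positive and decreasing, with $\chi_L(0)=1/\kappa$. By the bounds of [11] it converges locally uniformly to
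$$\chi(q)=\frac{2}{\kappa+\sqrt{\kappa^2+4q}}.\tag{2}$$
We define $\psi$ by $2\psi'=\chi$ and $\psi(0)=0$. The Hessian of $h\mapsto\psi_L(|h|^2)$ lies between $0$ and $1/\kappa$, and the same holds for $\psi$.

### 2.2 Learning algorithm

Let $J_L=WW^T$, with eigenvalues $\lambda^L_1\ge\lambda_2^L\ge\dots$ and eigenvectors $v_\alpha$. Let $y_\alpha$ be the coordinate of $y$ on the corresponding right singular vector, and call $\gamma^L_\alpha=\langle y_\alpha^2\rangle$ the occupation of mode $\alpha$. The occupations are ordered like the eigenvalues, because $F_L$ is a symmetric convex function of the latter. Gradient ascent reads
$$\dot W=(M_L-\Gamma_L)W,\qquad M_L=\mathbb E\big[\chi_L(|W^Tx|^2)\,xx^T\big],\qquad \Gamma_L=\sum_\alpha\gamma^L_\alpha v_\alpha v_\alpha^T.\tag{3}$$
This is the conventional gradient in the entries of $W$. The simulations of [1] use instead the singular values and rotations as coordinates.

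Two hypotheses are in force throughout.

**(H1) Data.** The data satisfy $|x|\le R$. Let $x_\alpha$ be the coordinates on the principal axes of $\mathbb E\,xx^T$, whose eigenvalues are $c_1^L\ge c_2^L\ge\dots$. The sequence $(|x|^2,x_1,x_2,\dots)$ converges in finite-dimensional law to $(|\xi|^2+r,\xi_1,\xi_2,\dots)$.

By compactness, every sequence of bounded datasets has such a subsequence. The vector $\xi\in\ell^2$ is the macroscopic part of a sample, and $r\ge0$ is the squared norm of its diffuse part. We put $C=\mathbb E\,\xi\xi^T=\mathrm{diag}(c_\alpha)$. The number of nonzero $c_\alpha$ is $k$, with $1\le k\le\infty$.

**(H2) Initial weights.** The initial matrix $W_0^L$ has independent $\mathcal N(0,w^2/L)$ entries and is independent of the data. Moreover $0<w^2<\kappa/(1+\kappa)$, which is the paramagnetic condition of Section 3.1.

Below, $K$ denotes constants depending only on $\kappa,w,R$. Using $\psi_L(q)\le\sqrt q$, and restricting the integral in $F_L$ to $y_1^2\ge1/2$, we get
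$$\ell_L(W)\le R\|W\|-\tfrac14\|W\|^2+K.\tag{4}$$
The likelihood increases along (3). Hence, with probability tending to one, $\|W(t)\|\le K$ and $\|W(t)-W_0^L\|_2^2\le Kt$ for all $t$.

## 3 Thermodynamic limit of learning

### 3.1 Ferromagnetic transition

Let $\rho$ be the Marchenko-Pastur limit of the spectrum of $(W_0^L)^TW_0^L$, normalized to have mass $\kappa$. Its upper edge is $E_+=w^2(1+\kappa)^2/\kappa$. A perturbation of squared HS norm $o(L)$ leaves $\rho$ unchanged.

We use the following form of the saddle point computation [12, Theorem 6]. For any sequence of matrices with limiting spectrum $\rho$ and $\lambda_1^L\to\lambda$,
$$F_L\to F(\lambda),\qquad 2F'(\lambda)=n(\lambda):=\Big(1-\int\frac{\rho(dE)}{\lambda-E}\Big)_+ .\tag{5}$$
The function $n$ is the condensed fraction. With $a_0=\kappa w^2$ and $a_e=a_0+w^2$, the Marchenko-Pastur equation gives
$$n(\Lambda(a))=\Big(1-\frac\kappa a\Big)_+,\qquad \Lambda(a)=a+\frac{w^2a}{\kappa(a-a_0)},\qquad a\ge a_e.\tag{6}$$
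Here $\Lambda$ is increasing and $\Lambda(a_e)=E_+$. Condensation therefore occurs above $\lambda_c=\Lambda(\kappa)$, and (H2) says that $\lambda_c>E_+$.

### 3.2 The limit flow

Let $\mathcal H$ have orthonormal basis $e_{\alpha,j}$, with $\alpha\ge1$ and $j\ge0$. The span of the $e_{\alpha,j}$ at fixed $\alpha$ is called channel $\alpha$. The random initial matrix is replaced by the operator
$$W_0\,e_{\alpha,j}=w\kappa^{1/2}e_{\alpha,j}+w\kappa^{-1/2}e_{\alpha,j+1}.\tag{7}$$
The norm of $J_0=W_0W_0^T$ is $E_+$, which is also the top of its essential spectrum. We identify $\xi$ with $\sum_\alpha\xi_\alpha e_{\alpha,0}$, and let $P$ project on the $e_{\alpha,0}$ with $\alpha\le k$.

For $W=W_0+\Delta$ with $\Delta$ Hilbert-Schmidt, put
$$J=WW^T,\qquad A=PJP,\qquad\lambda=\|J\|.$$
We regard $A$ as an operator on the range of $P$, so that initially $A=a_0$. The eigenvalues of $J$ above $E_+$ are called outliers. They are denoted $\lambda=\lambda_1\ge\lambda_2\ge\dots$, and the list is completed with the value $E_+$. Define
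$$\ell(A,\lambda)=\Psi-F(\lambda),\qquad \Psi=\mathbb E\,\psi(\xi^TA\xi+a_0r),\qquad M=\mathbb E\big[\chi(\xi^TA\xi+a_0r)\,\xi\xi^T\big].\tag{8}$$
The limit flow is
$$\boxed{\ \dot W=(M-\Gamma)W,\qquad\Gamma\ge0,\qquad J\Gamma=\lambda\Gamma,\qquad\mathrm{tr}\,\Gamma=n(\lambda)\ }\tag{9}$$
with $W(0)=W_0$. The operator $\Gamma$ is the density matrix of the condensate.

The admissible $\Gamma W$ form the subdifferential of the continuous convex function $\Delta\mapsto F(\|W\|^2)$. Moreover $MW=\nabla\Psi$ is Lipschitz with constant $R^2/\kappa$. The theory of such gradient flows [13; 14, Section 2.4] then gives the following facts.

- There is a unique locally Lipschitz solution of (9).
- Its right derivative exists at every time and is the admissible velocity of least norm. This fixes $\Gamma(t)$.
- The function $e^{-Kt}\|\dot W\|_2$ is nonincreasing.
- One has $d\ell/dt=\|\dot W\|_2^2$ almost everywhere.

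In particular,
$$\|\dot W(t)\|_2^2\le e^{2K\delta}\,\frac{\ell(t)-\ell(t-\delta)}{\delta},\qquad 0<\delta\le t.\tag{10}$$
The same inequality holds for (3), with the same $K$.

The bound (4) also holds for $\ell$. Hence $\lambda(t)\le\bar\lambda$, where $\bar\lambda$ depends only on $\kappa$ and $R$. With $\chi_-=\chi(\bar\lambda R^2)$, we have $\chi_-C\le M\le C/\kappa$.

**Theorem 1.** *Assume (H1) and (H2). One can identify $\mathbb R^{N_v}$ and $\mathbb R^{N_h}$ with subspaces of $\mathcal H$, sending each fixed principal axis $\alpha$ to $e_{\alpha,0}$ for large $L$, so that the following limits hold in probability. For every $t\ge0$, the solution $W_L$ of (3) satisfies*
$$W_L(t)-W_0^L\to W(t)-W_0\ \text{ in HS norm},\qquad\ell_L(t)\to\ell(t),\qquad\lambda_\alpha^L(t)\to\lambda_\alpha(t).$$
*For $t$ outside a countable set, also $\Gamma_LJ_L\to\lambda\Gamma$ in HS norm.*

The proof is in Appendix A.

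### 3.3 Motion of the singular values

Equation (9) gives
$$\dot J=MJ+JM-2\lambda\Gamma.\tag{11}$$
Since $M=PMP$, the block $(1-P)J(1-P)$ is nonincreasing, so it stays below $E_+$. There are therefore at most $k$ outliers. A unit eigenvector $v$ of an outlier $\lambda_\alpha$ satisfies $J\ge\lambda_\alpha vv^T$, and hence
$$|(1-P)v|^2\le E_+/\lambda_\alpha<1.\tag{12}$$

At almost every time, $J$ and all the $\lambda_\alpha$ are differentiable. Let $\Pi$ be the eigenprojection of an outlier. The right derivatives of the eigenvalues in this cluster are the eigenvalues of $\Pi\dot J\Pi$ in decreasing order. The left derivatives are the same numbers in increasing order. Thus $\Pi\dot J\Pi$ is scalar, and we obtain two rules:
$$\begin{aligned}&\dot\lambda_\alpha=2\lambda_\alpha\,v^TMv>0&&\text{if }E_+<\lambda_\alpha<\max(\lambda,\lambda_c),\\ &\dot\lambda=2\omega\lambda,\quad\Gamma=\Pi M\Pi-\omega\Pi,\quad\omega=\frac{\mathrm{tr}\,\Pi M-n(\lambda)}{\mathrm{tr}\,\Pi}&&\text{for the top cluster, if }\lambda>\lambda_c.\end{aligned}\tag{13}$$
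So a mode that has left the bulk never returns to it. The occupations of the condensed modes take the values that keep these modes together.

## 4 Convergence and learning curve

Since $A\le\lambda$, we have $\ell(A,\lambda)\le\phi(\lambda):=\ell(\lambda P,\lambda)$. The derivative $\phi'$ is strictly decreasing, positive at $\lambda_c$, and negative at infinity. Hence $\phi$ has a unique maximizer $\lambda_*\in(\lambda_c,\bar\lambda]$, determined by
$$\mathrm{tr}\,M_*=n(\lambda_*),\qquad M_*=\mathbb E\big[\chi(\lambda_*|\xi|^2+a_0r)\,\xi\xi^T\big].\tag{14}$$
No HS perturbation of $W_0$ has likelihood above $\ell_*=\phi(\lambda_*)$.

Let $p(t)=\mathrm{rank}\,\Gamma(t)$ be the number of condensed modes, and put
$$d(t)=\sum_\alpha\min(1,tc_\alpha).$$
Note that $d(t)/t\to0$, because $\sum_\alpha c_\alpha\le R^2$.

**Theorem 2.** *Under (H1) and (H2), the flow (9) has the following properties.*

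*(i) There is $K=K(\kappa,w,R)$ such that, for all $t>0$,*
$$\frac1K\sum_{\alpha>Kd(t)}c_\alpha\ \le\ \ell_*-\ell(t)\ \le\ K\,\frac{d(t)}t,\qquad p(t)\le Kd(t).$$

*(ii) As $t\to\infty$, $\lambda\to\lambda_*$, $A\to\lambda_*P$ entrywise, and $\Gamma\to M_*$ in HS norm. For each finite $j\le k$, one has $p(t)\ge j$ at all sufficiently large times.*

*(iii) If $c_\alpha\asymp\alpha^{-\theta}$ with $\theta>1$, then as $t\to\infty$*
$$\ell_*-\ell(t)\asymp t^{-(1-1/\theta)},\qquad\frac1t\int_t^{2t}p\ \asymp\ t^{1/\theta}.$$

*Proof.* Write $D(t)=\ell_*-\ell(t)$, which is nonincreasing, and $\mathcal R(t)=\int_0^tD$.

*Step 1: concavity.* The function $\ell$ is not concave in $W$, but it is concave in the pair $(A,\lambda)$. Its tangent inequality, evaluated at $(\lambda_*P,\lambda_*)$, reads
$$2D\le\lambda_*\big(\mathrm{tr}\,M-n\big)-\big(\mathrm{tr}\,MA-\lambda n\big).\tag{15}$$
In the other direction, $D\ge\phi(\lambda)-\ell$ gives
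$$2D\ge\chi_-\,\mathrm{tr}\,C(\lambda-A)\ge\kappa\chi_-\,\mathrm{tr}\,M(\lambda-A).\tag{16}$$
We now bound each bracket in (15) by a time derivative.

*Step 2: the determinant inequality.* By (11),
$$\dot A=MA+AM-2\lambda P\Gamma P,\tag{17}$$
so $A-a_0$ is trace class. As long as $A$ is invertible, $J^{1/2}PA^{-1}PJ^{1/2}$ is an orthogonal projection. Since $\lambda\Gamma=J^{1/2}\Gamma J^{1/2}$, it follows that $\lambda\,\mathrm{tr}(A^{-1}P\Gamma P)\le\mathrm{tr}\,\Gamma=n$. Therefore
$$\frac d{dt}\log\det\frac A{a_0}\ \ge\ 2(\mathrm{tr}\,M-n).\tag{18}$$
The right side is at least $-2$. The determinant thus never vanishes, and $A$ stays invertible.

Next choose a smooth $f$ that vanishes on a neighbourhood of $[0,E_+]$, with $0\le f'\le1$ everywhere and $f'=1$ on $[\lambda_c,\infty)$. Then
$$\frac d{dt}\mathrm{tr}f(J)=2\,\mathrm{tr}\big(MJf'(J)\big)-2\lambda n\le2(\mathrm{tr}\,MA-\lambda n).$$
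Integrating (15), and setting $T(t)=\mathrm{tr}\,(A(t)-a_0)_+$, we obtain
$$4\mathcal R(t)+\mathrm{tr}f(J(t))\ \le\ \lambda_*\log\det\frac{A(t)}{a_0}\ \le\ \frac{\lambda_*}{a_0}\,T(t).\tag{19}$$

*Step 3: bounding $T$.* Fix $t$ and write $d=d(t)$. Let $Q\le P$ project on the axes with $tc_\alpha<1$. Then $\mathrm{rank}(P-Q)\le d$, and $\mathrm{tr}\,QM\le d/(\kappa t)$ at all times.

Writing $A=\lambda-(\lambda-A)$ and using Cauchy-Schwarz,
$$\|QMAQ\|_1\le\bar\lambda\,\mathrm{tr}\,QM+(\mathrm{tr}\,QM)^{1/2}\big(\bar\lambda\,\mathrm{tr}\,M(\lambda-A)\big)^{1/2}.$$
By (17), $Q(A(t)-a_0)Q\le\int_0^tQ(MA+AM)Q$. By (16), the right side has trace norm at most $K(d+\sqrt{d\,\mathcal R})$.

By interlacing, the directions in $P-Q$ add at most $\bar\lambda d$ to the trace of the positive part. Together with (19), this gives $T\le K(d+\sqrt{dT})$. Hence
$$T(t)\le Kd(t).\tag{20}$$

*Step 4: proof of (i).* We have $tD(t)\le\mathcal R(t)$ and $p\,f(\lambda_c)\le\mathrm{tr}f(J)$, with $f(\lambda_c)>0$. The two upper bounds now follow from (19) and (20).

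By (20), at most $Kd$ eigenvalues of $A$ exceed $(a_0+E_+)/2$. On the orthogonal complement of their eigenvectors, $\lambda-A\ge(E_+-a_0)/2$. Ky Fan's principle then gives
$$\mathrm{tr}\,C(\lambda-A)\ge\frac{E_+-a_0}2\sum_{\alpha>Kd}c_\alpha,$$
and (16) yields the lower bound.

*Step 5: proof of (ii).* By (i), $D\to0$. Thus $\phi(\lambda)\to\ell_*$, which forces $\lambda\to\lambda_*$. By (16), $\mathrm{tr}\,C(\lambda-A)\to0$. This gives the limit of $A$, and also $M\to M_*$ in trace norm.

By (10), $\|\dot W\|_2\to0$. Moreover
$$\lambda(M-\Gamma)=M(\lambda-J)+\dot WW^T,\qquad\|M(\lambda-J)\|_2^2\le K\,\mathrm{tr}\,M(\lambda-A)\to0 .$$
Hence $\Gamma\to M_*$. The operator $M_*$ has rank $k$, so $p(t)\ge j$ eventually for each finite $j\le k$.

*Step 6: proof of (iii).* Here $d(t)\asymp t^{1/\theta}$. The two bounds on $D$ in (i) then have the same order, and $p(t)=O(t^{1/\theta})$. It remains to bound $p$ from below.

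Let $\Pi_\Gamma$ project on the range of $\Gamma$. Multiplying $\dot W$ on the right by the projection $1-W^T\Pi_\Gamma W/\lambda$ removes the term $\Gamma W$. Hence
$$\|\dot W\|_2^2\ge\mathrm{tr}\,M^2(J-\lambda\Pi_\Gamma),\qquad\text{where }J-\lambda\Pi_\Gamma\ge0.$$
Let $P_j$ project on $j$ leading eigenvectors of $M$. Then $M\ge\chi_-c_jP_j$ and $M^2\ge(\chi_-c_j)^2P_j$. We also have
$$\mathrm{tr}\,P_j(J-\lambda\Pi_\Gamma)\ge\lambda(j-p)-\mathrm{tr}\,P_j(\lambda-A).$$
Combining these with (16) gives
$$p\ \ge\ j-KD/c_j-K\|\dot W\|_2^2/c_j^2 .$$
Average over $[t,2t]$, using $\int_t^{2t}\|\dot W\|_2^2\le D(t)\le Kd(t)/t$. The average of $p$ is at least
$$j-Kd(t)\big[(tc_j)^{-1}+(tc_j)^{-2}\big].$$
Take $j=\lceil\varepsilon t^{1/\theta}\rceil$. The subtracted term is $O(\varepsilon^\theta t^{1/\theta})$. Since $\theta>1$, it is below $j/2$ for a small fixed $\varepsilon$. ∎

For finite $k$, inequality (19) also gives the explicit bound
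$$\ell_*-\ell(t)\le\frac{k\lambda_*}{4t}\log\frac{\bar\lambda}{a_0},$$
which does not involve the smallest variance $c_k$.

**Comparison with the unrestricted maximum.** Suppose the data have no diffuse part, that is $r=0$. Then
$$\limsup_L\ \max_W\ell_L(W)\le\ell_*+E_+/2 .$$
Indeed, by (4) we may assume that the maximizers have $\lambda_1^L\to\lambda$. Their data term is at most $\mathbb E\psi(\lambda|\xi|^2)+o(1)$. Replacing all their singular values but the first by those of $W_0^L$ raises $F_L$ by at most $E_+/2+o(1)$. Now (5) applies and gives the claim. For such data, training therefore comes within $O(w^2)$ of the true maximum likelihood.

## 5 Condensation mechanism

We now determine what the machine generates. Let $\Gamma\ge0$ have finite rank $p$, eigenvalues $\gamma_1\ge\gamma_2\ge\dots$ and trace $n=n(\lambda)>0$.

Consider the Bingham laws [16] on the unit sphere of the range of $\Gamma$. These have density proportional to $\exp\sum_\alpha b_\alpha\hat y_\alpha^2$ in an eigenbasis of $\Gamma$. By strict convexity of the log-partition function, at most one has second moment $\Gamma/n$. Its existence will follow from the proof below.

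We say that a sequence of machines *condenses on* $(\lambda,\Gamma)$ if the following three properties hold.

- The occupations converge: $\gamma^L_\alpha\to\gamma_\alpha$ for every $\alpha$.
- Any finite family of coordinates in $\mathcal H$ of a generated sample $x$ converges in law to those of $\sqrt{\lambda n}\,\hat y$, where $\hat y$ has this Bingham law.
- For $\alpha\le p$, the spacings satisfy $L(\lambda^L_1-\lambda^L_\alpha)\to2(b_1-b_\alpha)/n$.

**Theorem 3.** *Under (H1) and (H2), the following hold in probability.*

*(i) Let $t$ be outside the countable set of Theorem 1, with $\lambda(t)>\lambda_c$. Then $W_L(t)$ condenses on $(\lambda(t),\Gamma(t))$.*

*(ii) Let $k<\infty$, and let $t_L\to\infty$ with $t_L/L\to0$ and $t_Lc^L_{k+1}\to0$. Then $\ell_L(t_L)\to\ell_*$, and $W_L(t_L)$ condenses on $(\lambda_*,M_*)$.*

*Proof.* We first prove a criterion. Suppose that the bulk is $\rho$, that $\lambda_1^L\to\lambda$, and that $\Gamma_LJ_L\to\lambda\Gamma$ in norm. We claim that the machines condense on $(\lambda,\Gamma)$.

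The ordered eigenvalues of $\Gamma_LJ_L$ are $\gamma_\alpha^L\lambda_\alpha^L$, and they tend to $\lambda\gamma_\alpha$. So $\gamma_\alpha^L\to0$ for $\alpha>p$, and $\liminf\gamma^L_\alpha\ge\gamma_\alpha$ for $\alpha\le p$.

Let $S=\sum_{\alpha\le p}y_\alpha^2$. Then $\liminf\langle S\rangle\ge n$. On the other hand, (5) gives
$$L^{-1}\log\langle e^{L\varepsilon S/2}\rangle\to F(\lambda+\varepsilon)-F(\lambda)=\varepsilon n/2+o(\varepsilon).$$
By Chernoff's bound, $S$ exceeds $n+\delta$ with vanishing probability, for every $\delta>0$. Since $S\le1$, it follows that $S\to n$ in probability. Consequently $\gamma_\alpha^L\to\gamma_\alpha$ and $\lambda_\alpha^L\to\lambda$ for $\alpha\le p$.

Given $S$, the direction of $(y_1,\dots,y_p)$ is Bingham with parameters $LS(\lambda_\alpha^L-\lambda_1^L)/2$. If $L(\lambda_1^L-\lambda_p^L)$ diverged along a subsequence, then $\gamma_p^L$ would tend to zero along it, which is false. So these parameters are bounded. Each limit point gives a Bingham law with second moment $\Gamma/n$, so there is only one limit point.

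Finally, a sample is $x=Wy+L^{-1/2}g$ with $g$ standard Gaussian. The modes $\alpha>p$ contribute a covariance of norm $\gamma^L_{p+1}\lambda^L_{p+1}\to0$. The vectors $v_1,\dots,v_p$ converge along subsequences to an eigenbasis of $\Gamma$. This proves the criterion, and (i) follows from Theorem 1.

For (ii), we have $\|W_L(t_L)-W_0^L\|_2^2\le Kt_L=o(L)$, so the bulk is $\rho$. Let $A_L=PJ_LP$, and take a subsequence along which $(A_L,\lambda_1^L)\to(A,\lambda)$.

We use estimates (A.1) and (A.2) of Appendix A with $m=k$. Since $t_Lc^L_{k+1}\to0$, they give $\ell_L(t_L)\to\ell(A,\lambda)$ and $M_L\to M(A)$ in HS norm.

By monotonicity of $\ell_L$ and Theorem 1, $\ell(A,\lambda)\ge\ell(t)$ for every $t$. Theorem 2 then forces $\ell(A,\lambda)=\ell_*$, so that $\lambda=\lambda_*$ and $A=\lambda_*P$.

The same argument applies at time $t_L-1$. Hence $\|\dot W_L(t_L)\|_2\to0$ by (10). Also
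$$\|P(\lambda_1^L-J_L)\|_2^2\le K\,\mathrm{tr}(\lambda_1^LP-A_L)\to0 .$$
Therefore $\Gamma_LJ_L=M_LJ_L-\dot W_LW_L^T\to\lambda_*M_*$. By (14), the criterion applies. ∎

For a $k$-dimensional signal plus noise whose covariance is bounded in the variables $s$, one has $c^L_{k+1}=O(1/L)$. Part (ii) then covers the whole window $1\ll t\ll L$.

This accounts for the $1/L$ spacings observed in [1]: they are the parameters of the generated law. It also shows that the limiting support is a round sphere, even when the data lie on an ellipsoid. The anisotropy is carried entirely by the density on this sphere. The generated second moment is $\lambda_*M_*$, a reweighted version of $C$.

## 6 Sequential emergence on ellipsoidal data

We call the data *ellipsoidal* if $k<\infty$ and the law of $(\zeta,r)$, where $\zeta_\alpha=\xi_\alpha/\sqrt{c_\alpha}$, is invariant under permutations and sign changes of the $\zeta_\alpha$. An example is the linear image of the uniform law on a sphere, with independent diffuse noise.

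Changing the sign of one channel in both layers preserves $\ell$ and $W_0$. By uniqueness, $W$ and $\Gamma$ are then block diagonal in the channels. We write $A=\mathrm{diag}(a_\alpha)$ and $M=\mathrm{diag}(\mu_\alpha)$. By Section 3.3, each channel has at most one outlier.

Let $n_\alpha$ be the trace of $\Gamma$ in channel $\alpha$. Let $t_\alpha$ be the first time at which the outlier of this channel equals $\lambda$, with $\lambda\ge\lambda_c$. By Theorem 2(ii), $t_\alpha<\infty$.

**Theorem 4.** *Assume (H1), (H2) and ellipsoidal data with $c_1>\dots>c_k$.*

*(i) Up to time $t_\alpha$ one has $\dot a_\alpha=2\mu_\alpha a_\alpha$. Mode $\alpha$ leaves the bulk when $a_\alpha=a_e$, and is then located at $\Lambda(a_\alpha)$ until $t_\alpha$. The modes leave the bulk in the order $1,\dots,k$, and $t_1<\dots<t_k$.*

*(ii) Let $w$ be small enough, depending on $\kappa$ and the data. Then $n_\alpha$ is zero before $t_\alpha$ and positive at all later times. The occupation $n_1$ is continuous at $t_1$. For $\alpha\ge2$, $n_\alpha$ jumps at $t_\alpha$ to a value at least $\chi_-c_\alpha/3$.*

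*Proof of (i).* Before $t_\alpha$, $\Gamma$ vanishes in channel $\alpha$. The flow then only multiplies the row $e_{\alpha,0}$ of $W$ by $\sqrt{a_\alpha/a_0}$, with $\dot a_\alpha=2\mu_\alpha a_\alpha$.

Try the vector with components $\sqrt{a_0/a_\alpha},\tau,\tau^2,\dots$. It solves the eigenvalue equation of this channel exactly when $\tau=w^2/(a_\alpha-a_0)$, and the eigenvalue is $\Lambda(a_\alpha)$. It gives an outlier exactly when $a_\alpha>a_e$. This is the transition of [15].

Next we show that
$$\alpha<\beta\ \text{ and }\ a_\alpha=a_\beta\quad\Longrightarrow\quad\mu_\alpha>\mu_\beta.\tag{21}$$
Since $q\chi(q)$ is strictly increasing, $z\mapsto\psi(e^z)$ is increasing and strictly convex. Consider
$$\Theta(z)=\mathbb E\,\psi\Big(\sum_\alpha e^{z_\alpha}\zeta_\alpha^2+a_0r\Big).$$
This function is symmetric, and it is strictly convex along each line on which only $z_\alpha-z_\beta$ varies. Thus $\partial_\alpha\Theta>\partial_\beta\Theta$ whenever $z_\alpha>z_\beta$. At the point $e^{z_\alpha}=a_\alpha c_\alpha$ we have $2\partial_\alpha\Theta=a_\alpha\mu_\alpha$, which proves (21).

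For $\alpha<\beta$, it follows that $a_\alpha>a_\beta$ on $(0,\min(t_\alpha,t_\beta)]$. If $t_\beta\le t_\alpha$, then at time $t_\beta$ we would have $\Lambda(a_\alpha)>\Lambda(a_\beta)=\lambda$, which is impossible. Both orderings follow. ∎

Part (ii) is proved in Appendix B. Its mechanism is that of an inelastic collision. By (13), a mode with growth rate $\omega'$ that joins $j$ modes with rate $\omega$ produces a cluster with rate $(j\omega+\omega')/(j+1)$. The newcomer immediately receives the occupation $j(\omega'-\omega)/(j+1)$. In this model the cascade is thus not made only of continuous transitions like those of [5].

The symmetry is needed for the ordering by variance. Take $r=0$, and let $\xi$ equal $\pm R_1e_{1,0}$ or $\pm R_2e_{2,0}$ with symmetric signs. Before condensation, $\dot a_\alpha=2c_\alpha a_\alpha\chi(R_\alpha^2a_\alpha)$. Fix $c_1>c_2$ and let $R_1$ be large, so that the first direction is rare. Then mode 2 emerges and condenses first.

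## 7 Perspectives

Three questions remain open.

The first is the regime $t\gtrsim L$, in which the bulk can move and directions of finite variance are learned or overfitted. The second is the effect of biases and of Monte Carlo estimates of the gradient. The flow (9) provides an exact reference against which such training schemes can be compared.

The third concerns the machines with several hidden spheres proposed in [1], which interpolate towards binary hidden units. The convexity of $F_L$ used in Appendix A holds for any bounded hidden prior. The concavity in Step 1 of Theorem 2, however, relies on there being a single sphere.

## Appendix A. Proof of Theorem 1

### A.1 Choice of bases

We use block bidiagonalization, as in [17]. Let the columns of $U_0$ be the first $m$ principal axes. Successive QR decompositions define orthonormal frames by
$$(W_0^L)^TU_j=V_{j-1}(B'_{j-1})^T+V_jB_j,\qquad W_0^LV_j=U_jB_j^T+U_{j+1}B'_j,$$
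where the term $V_{-1}$ is absent. Each step reveals a fresh Gaussian block. For fixed $m$ and $j$, it follows that $B_j\to w\kappa^{1/2}I$ and $B_j'\to w\kappa^{-1/2}I$ in probability.

Let $m$ and the number of steps tend to infinity slowly enough. Identify column $\alpha$ of $U_j$, and of $V_j$, with $e_{\alpha,j}$. Complete both bases and identify the added vectors with unused basis vectors of $\mathcal H$.

The following limits then hold in probability.

- $W_0^L\to W_0$ and $(W_0^L)^T\to W_0^T$ strongly.
- $\|W_0^L\|^2\to E_+$, and the spectral measure tends to $\rho$.
- $\mathbb E\,\big|\,|(W_0^L)^Tx|^2-a_0|x|^2\big|\to0$, by concentration of the chi-square law.

Convergence in probability can be checked along almost surely convergent subsequences. We may therefore treat these limits as deterministic.

### A.2 Convergence of the likelihood

Let $x_{\le m}=Q_mx$ be the projection of $x$ on the first $m$ principal axes, and put $Y_L=J_L-W_0^L(W_0^L)^T$. The identity $x^TY_Lx-x_{\le m}^TY_Lx_{\le m}=(x+x_{\le m})^TY_L(x-x_{\le m})$ gives
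$$\mathbb E\,\big|x^TY_Lx-x_{\le m}^TY_Lx_{\le m}\big|\le2R\,\|Y_L\|_2\sqrt{c^L_{m+1}}.\tag{A.1}$$
From $0\le M_L\le\mathbb E\,xx^T/\kappa$ we also get
$$\|M_L(1-Q_m)\|_2^2\le R^2c^L_{m+1}/\kappa^2.\tag{A.2}$$
Note that $c^L_{m+1}\le R^2/m$, uniformly in $L$.

**Lemma.** *Let $\Delta_L$ be $N_v\times N_h$ matrices, $W_L=W_0^L+\Delta_L$ and $W=W_0+\Delta$.*

*(a) If $\Delta_L\to\Delta$ weakly in the HS space, then $\liminf F_L(W_L)\ge F(\lambda)$.*

*(b) If $\Delta_L\to\Delta$ in HS norm, then $\lambda^L_\alpha\to\lambda_\alpha$, $F_L\to F(\lambda)$ and $\Psi_L\to\Psi$. Moreover $M_LW_L\to MW$ in HS norm.*

*Proof.* In case (a) the bulk is $\rho$ and $\liminf\|W_L\|\ge\|W\|$. The claim follows from (5), since $F$ is nondecreasing.

In case (b), $J_L\to J$ strongly and $Y_L\to Y=J-J_0$ in HS norm. The max-min principle gives $\liminf\lambda_\alpha^L\ge\lambda_\alpha$.

For the reverse inequality, let $J_Lv_L=z_Lv_L$ with $|v_L|=1$ and $z_L\to z>E_+$, and assume $v_L\to v$ weakly. Then $Jv=zv$, and
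$$\big(z_L-W_0^L(W_0^L)^T\big)(v_L-v)=Y_Lv_L-\big(z_L-W_0^L(W_0^L)^T\big)v\ \to\ Yv-(z-J_0)v=0$$
in norm. The operator on the left has a uniformly bounded inverse, so $v_L\to v$ in norm. Orthonormal families of outlier eigenvectors thus converge, along subsequences, to orthonormal families of eigenvectors of $J$. This gives $\limsup\lambda^L_\alpha\le\lambda_\alpha$, and (5) gives the limit of $F_L$.

Finally, $|W_L^Tx|^2=|(W_0^L)^Tx|^2+x^TY_Lx$. By (A.1) and (H1), this converges in law, jointly with any finite set of coordinates of $x$, to
$$a_0(|\xi|^2+r)+\xi^TY\xi=\xi^TA\xi+a_0r .$$
Hence $\Psi_L\to\Psi$. Using (A.2) as well, $M_L\to M$ in HS norm, which gives the last claim. ∎

### A.3 Convergence of the trajectories

We view all functionals as functions of the displacement $\Delta$. Let $\Delta_L(t)$ and $\Delta(t)$ be the two solutions. Let $\hat\Delta_L(t)$ be the orthogonal projection of $\Delta(t)$ on the $N_v\times N_h$ matrices, so that $\hat\Delta_L\to\Delta$ in HS norm. Put $X_L=\Delta_L-\hat\Delta_L$, and write $(\cdot,\cdot)$ for the HS scalar product.

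The convexity of $F_L$ and the Lipschitz bound on $\nabla\Psi_L$ give
$$\tfrac12\tfrac d{dt}\|X_L\|_2^2\le K\|X_L\|_2^2+\varepsilon_L(t),$$
where
$$\varepsilon_L=\big(\nabla\Psi_L(\hat\Delta_L)-\nabla\Psi(\Delta),X_L\big)+F_L(\hat\Delta_L)-F_L(\Delta_L)+(\Gamma W,X_L).$$
This quantity is bounded on bounded time intervals, uniformly in $L$.

Fix $t$, and take a subsequence along which $\Delta_L(t)$ has a weak limit $\Delta'$. By the Lemma,
$$\limsup\varepsilon_L\le F(\|W\|^2)-F(\|W_0+\Delta'\|^2)+(\Gamma W,\Delta'-\Delta).$$
The right side is nonpositive, because $\Gamma W$ is a subgradient. So $(\varepsilon_L)_+\to0$ pointwise. Dominated convergence and Gronwall's lemma give $X_L(t)\to0$. Part (b) of the Lemma then gives the limits of $\ell_L$ and $\lambda_\alpha^L$.

### A.4 Convergence of the occupations

Since $e^{-Kt}\|\dot W\|_2$ is monotone, $\|\dot W\|_2$ is continuous outside a countable set. Let $t>0$ be a point of continuity. Apply (10) to $W_L$, let $L\to\infty$, and then let $\delta\to0$. This gives
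$$\limsup\|\dot W_L(t)\|_2\le\|\dot W(t)\|_2 .$$

By part (b) of the Lemma, the subgradient inequality for $F_L$ passes to the limit. Every weak limit of $\dot W_L(t)$ is therefore an admissible velocity in (9). Its norm is at most that of $\dot W(t)$, which is the unique admissible velocity of least norm. So it equals $\dot W(t)$, and the convergence holds in norm.

Thus $\Gamma_LW_L\to\Gamma W$ in HS norm. Multiplying by $W_L^T$ gives $\Gamma_LJ_L\to\lambda\Gamma$. ∎

## Appendix B. Proof of Theorem 4(ii)

Here $o(1)$ refers to $w\to0$ at fixed data, and the constants $K$ may depend on the data but not on $w$. Recall that $\bar\lambda$ and $\chi_-$ do not depend on $w$, and that $\lambda_c\ge\kappa$.

Suppose the outlier of channel $\alpha$ equals $\lambda\ge\lambda_c$. Let $v_\alpha$ be its eigenvector and $\nu_\alpha=(v_\alpha\cdot e_{\alpha,0})^2$. By (12),
$$\nu_\alpha=1-o(1),\qquad\lambda\nu_\alpha\le a_\alpha\le\lambda.\tag{B.1}$$

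**Separation of times.** We first show that $t_{j+1}-t_j\to\infty$ for $j<k$.

If $a_j$ and $a_{j+1}$ were zero, exchangeability would give $\mu_j/c_j=\mu_{j+1}/c_{j+1}\ge\chi_-$. Since $\chi$ is Lipschitz, there is a fixed $\eta\in(0,\kappa)$ such that
$$\mu_j-\mu_{j+1}\ge\chi_-(c_j-c_{j+1})/2\qquad\text{whenever }a_{j+1}\le a_j\le\eta .$$
The time spent with $a_j\le\eta$ diverges, because $a_0\to0$ and the growth rates are bounded. The rest of $[0,t_j]$ has bounded length, because $\mu_j\ge\chi_-c_j$. Hence $a_{j+1}(t_j)\to0$. Since $a_{j+1}(t_{j+1})\ge\kappa$, the claim follows.

**The successive regimes.** Put $t_{k+1}=\infty$. We show by induction on $j$ that, on $[t_j,t_{j+1})$,
$$\Gamma=\sum_{\alpha\le j}n_\alpha v_\alpha v_\alpha^T,\qquad n_\alpha=\mu_\alpha\nu_\alpha-\omega,\qquad j\omega=\sum_{\alpha\le j}\mu_\alpha\nu_\alpha-n(\lambda).\tag{B.2}$$
The outlier of each channel is simple and isolated. So (B.2) defines a locally Lipschitz differential equation, which keeps the first $j$ outliers equal, with $\dot\lambda=2\omega\lambda$. By uniqueness, it coincides with (9) as long as the $n_\alpha$ are nonnegative and no further channel has reached $\lambda$.

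For $j=1$ we have $n_1=n(\lambda)$, which is continuous. It is positive after $t_1$, since $\dot\lambda>0$ whenever $\lambda=\lambda_c$.

For the following regimes, introduce $Z_i=\sum_{\alpha\le i}\mu_\alpha-n(\lambda)$. In any regime $j\ge i$, (B.1) gives $j\omega\ge Z_i-\delta$ for some $\delta=o(1)$ independent of time.

When $\omega\ge0$, every $a_\alpha$ is nondecreasing. This is clear for $\alpha>j$. For $\alpha\le j$ it follows from (B.1) and
$$\dot a_\alpha=2\mu_\alpha(a_\alpha-\lambda\nu_\alpha^2)+2\lambda\nu_\alpha\omega .$$
Every $\mu_\alpha$ is then nonincreasing. Moreover $n'(\lambda)\ge\kappa/\lambda^2$ above $\lambda_c$. Hence, with $b=2\kappa/(k\bar\lambda)$,
$$\dot Z_i\le-b\,(Z_i-\delta)\qquad\text{whenever }Z_i>\delta.$$
As long as (B.2) holds, we conclude that $Z_i(t)\le\delta+Ke^{-b(t-t_i)}$ for $t\ge t_i$.

Now let $j\ge2$. By the separation of times, $Z_{j-1}\le o(1)$ at $t_j$ and afterwards. Therefore
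$$\omega\le(Z_{j-1}+\mu_j)/j\le\mu_j/j+o(1).$$
By (B.1), the $a_\alpha$ with $\alpha\le j$ differ by $o(1)$. So (21) gives $\mu_\alpha\nu_\alpha\ge\mu_j-o(1)$ for these $\alpha$. For small $w$ we obtain
$$n_\alpha\ \ge\ \frac{j-1}{j}\,\mu_j-o(1)\ \ge\ \frac{\chi_-c_j}{3},\qquad\alpha\le j .$$
This holds at $t_j$, and for as long as the regime lasts. No occupation can therefore reach zero, and (B.2) holds up to $t_{j+1}$. This completes the induction. Since $n_j=0$ before $t_j$, the same bound gives the jump. ∎
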